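\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}
\title{An FPTAS Dichotomy for Maximum Switching Flow on Block-Closed Classes of Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how closely the maximum load of a Linear DC power network can be approximated when lines may be switched off.
We allow any number of generators and loads, with parameters encoded in binary, and consider all graph classes that are closed under minors, edge subdivision and gluing at a node.
Assuming $\mathrm{P}\neq\mathrm{NP}$, the problem has a fully polynomial-time approximation scheme on such a class if and only if, for some constant $\mu$, every block either has at most $\mu$ independent cycles or consists of parallel paths between two nodes.
The scheme respects all line limits exactly and also handles FACTS devices.
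For 2-level tree networks, we show that it is NP-hard to serve even $95\%$ of the maximum switching flow.
\end{abstract}

\section{Introduction}

The operator of a damaged or congested power network cannot route power at will, because the flows are fixed by the injections and by the reactances of the lines.
The operator can, however, change the network, either by switching lines off \cite{fisher} or by adjusting reactances with \emph{Flexible AC Transmission System} (FACTS) devices.
Maximizing the served load with these controls gives the \emph{maximum switching flow} (MSF) and \emph{maximum FACTS flow} (MFF) problems.

Lehmann, Grastien and Van Hentenryck \cite{lgv15} set out to find the richest network structure on which these problems are easy.
For exact optimization their search ended early, since both problems are NP-hard on cacti.
For approximation it remained unfinished.
They ruled out a fully polynomial-time approximation scheme (FPTAS) for switching on planar networks, and asked whether one exists for cacti or for $n$-level tree networks.

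Related work gives further isolated cases.
In general graphs with minimum demands, the MSF problem is hard to approximate within any constant \cite{lgv14}.
Exact switching is NP-hard on series-parallel networks with one generator and one load \cite{kocuk,grastien}.
On cacti, Grastien et al.\ \cite{grastien} obtained a 2-approximation.
Bienstock and Mu\~noz \cite{bm} approximate polynomial optimization problems of bounded treewidth, but their solutions may violate constraints by an additive amount, which can exceed the capacity of a small line.
Other electrical objectives, namely effective resistance and losses, are treated in \cite{chan,wallisch}.

This paper determines exactly where the MSF problem has an FPTAS, among the graph classes closed under minors, subdivision and gluing at a node.
We call these classes \emph{block-closed}.
They include forests, cacti, graphs of bounded treewidth and planar graphs.
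Assuming $\mathrm{P}\neq\mathrm{NP}$, an FPTAS exists if and only if the number of independent cycles per block is bounded, with one exception: a block made of parallel paths, called a \emph{theta}, may have any number of cycles (Theorem~\ref{thm:main}).

After defining the problems in Section~\ref{sec:model}, we give the scheme in Section~\ref{sec:scheme}.
It covers switching, FACTS devices and their combination.
Section~\ref{sec:hard} proves the matching hardness for switching.
A Wheatstone bridge turns a subset sum instance into an exponentially small flow, and an amplifier turns a shortage of this flow into a noticeable loss of load.
A second amplifier shows that the ratio $0.95$ is NP-hard to achieve on 2-level tree networks.
The question of \cite{lgv15} therefore has a positive answer for cacti and, for switching, a negative answer for $n$-level trees with $n\geq2$.

The scheme follows the list-trimming approach to knapsack \cite{ik}.
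It uses the observation of Lehmann, Bent and Pan \cite{lbp} that fixing flow directions makes the FACTS problem linear, and it uses maximum-volume bases as in barycentric spanners \cite{ak}.
Encoding subset sum by switchable lines goes back to \cite{lgv14,lgv15,kocuk}, and our graph lemma is in the spirit of \cite{oot}.

Our reductions use parameters spread over exponentially many values, so they say nothing about networks with polynomially bounded parameters.
For FACTS devices without switching we prove only the positive direction.
Constructions appear in the main text, and the lemmas are proved in the appendix.

\section{Problem Definition}
\label{sec:model}

We use the Linear DC model of \cite{lgv15}, written in terms of reactances, the reciprocals of susceptances.

\subsection{Network Model}

\begin{definition}
A \emph{network} consists of a simple graph $G=(N,E)$, disjoint sets of \emph{generators} and \emph{loads} in $N$, a set of \emph{switchable} edges, and, for every edge $e$, a \emph{capacity} $c_e>0$ and \emph{reactance limits} $0<r_e^-\leq r_e^+$.
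\end{definition}

All numbers are rational and encoded in binary.
We write $\ell$ for the input length and $m$ for $|E|$.
An edge with $r_e^-<r_e^+$ carries a FACTS device.
An \emph{$(r,c)$-edge} has fixed reactance $r$ and capacity $c$.
A limit on a generator or load is expressed by attaching it through a pendant edge.

A \emph{block} is a maximal 2-connected subgraph or a cut edge.
Its \emph{cyclomatic number} is its number of edges minus its number of nodes plus one.
A \emph{theta} is a union of three or more internally disjoint paths, its \emph{branches}, between two nodes, its \emph{hubs}.

\begin{definition}
Let $\mu(G)$ be the largest cyclomatic number of a block of $G$ that is not a theta, or $0$ if there is no such block.
For a class $\mathcal C$ of simple graphs, let $\mu(\mathcal C):=\sup_{G\in\mathcal C}\mu(G)$.
The class is \emph{block-closed} if it is closed under taking minors, subdividing an edge, and identifying one node of a member with one node of a disjoint member.
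\end{definition}

For example, $\mu(\mathcal C)$ is $0$ for forests, $1$ for cacti, and $\infty$ for graphs of treewidth at most two.

\subsection{Power Flow Equations}

We write $F(ab)=-F(ba)$ for the flow from $a$ to $b$, and $\Theta(a)$ for the phase angle at $a$.
Power flows towards smaller angles.

\begin{definition}
A \emph{solution} switches off some switchable edges and specifies flows and phase angles such that:
\begin{enumerate}
\item an edge that is off has flow $0$;
\item an edge $e=ab$ that is on satisfies $|F(ab)|\leq c_e$, and its \emph{drop} $\Theta(a)-\Theta(b)$ equals $r_eF(ab)$ for some $r_e\in[r_e^-,r_e^+]$;
\item the net outflow is nonnegative at generators, nonpositive at loads, and zero at all other nodes.
\end{enumerate}
Its \emph{value} is the total net inflow of the loads.
\end{definition}

We often specify drops in place of angles.
Suitable angles exist if and only if the drops sum to zero around every cycle of edges that are on.
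We call this the \emph{cycle condition}.
Every cycle lies within one block, so different blocks interact only through conservation of flow at shared nodes.
A path is \emph{closed} if all its edges are on, and \emph{open} otherwise.

\subsection{Reconfiguration Problems}

\begin{definition}
The \emph{joint problem} asks for a solution of maximum value.
The \emph{MSF problem} is the case in which all edges are switchable and all reactances are fixed.
The \emph{MFF problem} is the case in which no edge is switchable.
\end{definition}

An FPTAS returns, for any $\varepsilon\in(0,1)$, a solution whose value is at least $1-\varepsilon$ times the optimum, in time polynomial in $\ell$ and $1/\varepsilon$.
A problem \emph{on} $\mathcal C$ is restricted to networks whose graph belongs to $\mathcal C$.

\section{General Approximability}
\label{sec:scheme}

Our main result is the following.

\begin{theorem}
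\label{thm:main}
Let $\mathcal C$ be a block-closed class.
If $\mu(\mathcal C)<\infty$, the MSF problem on $\mathcal C$ has an FPTAS.
If $\mu(\mathcal C)=\infty$, it has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
The same holds for the joint problem.
\end{theorem}

This section proves the positive half, in a form that needs no closure assumption.

\begin{theorem}
\label{thm:scheme}
For every network and every $\varepsilon\in(0,1)$, a solution of the joint problem with at least $1-\varepsilon$ times the optimal value can be computed in time $(\ell/\varepsilon)^{O(\mu(G)+1)}$.
\end{theorem}

A \emph{plan} for a set of edges assigns to each edge one of its two directions or, if it is switchable, the state ``off''.
An edge $e$ directed from $a$ to $b$ must have $0\leq F(ab)\leq c_e$ and a drop between $r_e^-F(ab)$ and $r_e^+F(ab)$.
For a plan $\pi$ of the whole network, the flows and drops of the solutions obeying $\pi$ form a polytope containing $0$.
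Their largest value, $\opt(\pi)$, is found by linear programming.
Every solution obeys some plan, so it suffices to find a nearly optimal plan.

\begin{definition}
A family $\mathcal F$ of plans for $M\subseteq E$ is \emph{$\alpha$-good} if every plan $\pi$ of the network can be changed on $M$ to a member of $\mathcal F$ so that the resulting plan $\pi'$ has $\opt(\pi')\geq\alpha\opt(\pi)$.
\end{definition}

The family of all plans for a single edge is $1$-good.
If $\mathcal F_1$ and $\mathcal F_2$ are $\alpha_1$-good and $\alpha_2$-good for disjoint sets, then $\mathcal F_1\times\mathcal F_2$ is $\alpha_1\alpha_2$-good for their union.
Our task is to keep such products small.

We treat each connected component separately and choose a root node in it.
The \emph{top} of a block is its node closest to the root.
Let $H_v$ consist of the blocks with top $v$ and all blocks below them.

\begin{definition}
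A \emph{module} is an edge set of one of three kinds.
\begin{enumerate}
\item A \emph{pendant module} with \emph{port} $v$ consists of some blocks with top $v$ and all blocks below them.
\item Let $P$ be a path in a block $B$ whose inner nodes have degree $2$ in $B$ and differ from the top of $B$.
The \emph{strand module} of $P$ consists of $P$ and the sets $H_a$ for its inner nodes $a$.
Its ports are the ends of $P$.
\item A \emph{bundle module} is a union of strand modules of branches of one theta block.
Its ports are the hubs.
\end{enumerate}
\end{definition}

A module meets the other edges only at its ports.
We cannot simply round the flows there, since any rounding error may overload a much smaller edge elsewhere.
Instead we round only along directions in which the module can correct the error.
The next lemma provides polynomially many suitable rounding cells.

\begin{lemma}
\label{lem:cells}
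Let $\mathcal D\subset\mathbb Q^3$ be finite, and let $K$, $\Lambda$ and $1/\eta$ be positive integers.
In time polynomial in $K$, $\Lambda$, $1/\eta$ and the encoding length of $\mathcal D$, one can list parallelotopes, called \emph{cells}, with the following property.
For any at most $K$ vectors $y_j=\omega_jd_j$ with $d_j\in\mathcal D$ and $2^{-\Lambda}\leq\omega_j\leq2^{\Lambda}$, some cell $C$ satisfies
\[
\sum_j y_j\in C\subseteq\Big\{\sum_j\lambda_jy_j \;\Big|\; |\lambda_j-1|\leq\eta \text{ for all } j\Big\}.
\]
\end{lemma}

This suffices for pendant and strand modules.
Bundles need more, because switching their branches produces exponentially many effective reactances.
Here we use a special property of thetas: small relative violations of the cycle condition can always be repaired, however unequal the capacities are.

\begin{lemma}
\label{lem:theta}
Let $B$ be a theta block with hubs $u,v$, and let $0<\beta<1/2$.
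Consider flows and drops of value $W$ that obey a plan $\pi$ and satisfy all constraints except the cycle condition inside $B$.
Suppose that, for some $U\geq0$, the drop from $u$ to $v$ along every closed branch lies in $[(1-\beta)U,U]$.
Then $\opt(\pi)\geq(1-2\beta)W$.
\end{lemma}

Together the two lemmas let us \emph{prune} a family.

\begin{lemma}
\label{lem:prune}
Let $1/\eta>8$ be an integer, and let $\mathcal F$ be an $\alpha$-good family for a module.
In time polynomial in $|\mathcal F|$, $\ell$ and $1/\eta$, one can compute a $(1-8\eta)\alpha$-good subfamily with $(\ell/\eta)^{O(1)}$ members.
The exponents are absolute constants.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:scheme}]
Let $\eta:=1/\lceil24m/\varepsilon\rceil$.
We compute families for the sets $H_v$ from the bottom up.
Let $B$ be a block with top $v$, and suppose that the families for $H_a$ are known for all other nodes $a$ of $B$.

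A family for a strand module in $B$ is built along its path.
At each step we take the product with the family for the new inner node and with the plans for the next edge, and then prune.
A family for a bundle is built by adding one branch at a time and pruning.
We split $B$ into modules as follows.
\begin{itemize}
\item A cut edge is one strand.
\item In a theta, the branches that do not have $v$ as an inner node form one bundle.
The remaining branch, if any, is cut at $v$ into two strands.
\item In any other block, mark $v$ and all nodes of degree at least $3$ in $B$.
If $B$ is a cycle, mark one more node.
There are at most $2\mu(G)$ marked nodes, and they cut $B$ into at most $3\mu(G)$ strands.
\end{itemize}
Take the product of the families for these modules, the families for $H_a$ at their ports $a\neq v$, and the family for the pendant module already processed at $v$.
This product has $O(\mu(G)+1)$ factors and is a family for a pendant module at $v$.
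We prune it.

In total we prune at most once per edge, once per branch and once per block.
The family at the root is therefore $(1-8\eta)^{3m}$-good, and $(1-8\eta)^{3m}\geq1-\varepsilon$.
We solve the linear program of each of its plans and return the best solution.
\qed
\end{proof}

\section{Beyond Thetas}
\label{sec:hard}

We first identify the structures that appear when $\mu(\mathcal C)=\infty$.
Let $T_n$ be the multigraph on three nodes whose pairs are joined by $n$, $2$ and $1$ edges.
Let $R_n$ be a cycle of length $n+2$ in which all edges but one are doubled.
In the next lemma, contractions keep parallel edges.

\begin{lemma}
\label{lem:graph}
For every $n\geq1$, every 2-connected graph of sufficiently large cyclomatic number is a theta or has $T_n$ or $R_n$ as a minor.
Consequently, a block-closed class with $\mu(\mathcal C)=\infty$ contains all simple subdivisions of all $T_n$, or all simple subdivisions of all $R_n$.
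\end{lemma}

From now on all edges are switchable.
We reduce from the NP-complete \emph{subset sum problem} \cite{gj}.
An instance consists of positive integers $w_1,\dots,w_n$ with sum $A$ and an integer target $w$ with $1\leq w\leq A$.
It is \emph{solvable} if $w(J):=\sum_{i\in J}w_i$ equals $w$ for some $J$.

\begin{definition}[selectors]
A \emph{selector} joins a node $s$ to a node $p$ by edges of capacity $2$ and has a \emph{target reactance} $\rho^*$.
\begin{enumerate}
\item The \emph{parallel selector} consists of $n$ two-edge paths from $s$ to $p$, where path $i$ has total reactance $1/w_i$.
Its target is $\rho^*:=1/w$.
\item The \emph{series selector} has nodes $y_0,\dots,y_n=p$ and an edge $sy_0$ of reactance $1$.
It joins $y_{i-1}$ to $y_i$ by two routes, a single edge and a three-edge path, each of total reactance $2w_i$.
Its target is $\rho^*:=1+A+w$.
\end{enumerate}
\end{definition}

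\begin{definition}[test network]
Let $0<x<1/(7A^3)$.
The \emph{test network} for $x$ has a generator $s$, a load $t$ and nodes $p,q,z$.
It consists of a selector from $s$ to $p$, a $(\rho^*,2)$-edge $sq$, two $(1,1)$-edges $pt,qt$, and two $(1,x/2)$-edges $pz,qz$.
Its \emph{export} is the flow that leaves $z$ towards the rest of the network.
\end{definition}

The test network is a subdivision of $T_n$ or of $R_n$, depending on the selector.
A large export needs both small edges, which can be used together only if $p$ and $q$ have almost the same angle.

\begin{lemma}
\label{lem:test}
The following hold for either selector.
\begin{enumerate}
\item If the instance is solvable, the test network can serve $2$ at $t$ and export $x$, with $\Theta(s)-\Theta(z)=\Delta:=\rho^*(1+x/2)+x/2\leq5A$.
\item If the test network serves at least $3/2$ at $t$ and exports more than $2x/3$, the instance is solvable.
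\end{enumerate}
\end{lemma}

The export is too small for an approximation scheme to notice.
We amplify it with a chain of 4-cycles.

\begin{definition}[amplifier stage]
Let $0<x\leq1/27$.
The \emph{stage} for $x$ has a generator $g$, a load $l$, nodes $a,b,h$, and the following edges.
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
edge & $ga$ & $ab$ & $gh$ & $hb$ & $hl$\\ \hline
reactance & $1$ & $4$ & $8x$ & $1-8x$ & $1$\\
capacity & $x$ & $2x$ & $2$ & $x$ & $1$
\end{tabular}
\end{center}
Its \emph{input} is the flow entering at $a$ from outside, and its \emph{output} is the flow leaving at $b$.
\end{definition}

\begin{lemma}
\label{lem:stage}
\begin{enumerate}
\item With input $x$, the stage can serve $1$ at $l$ and output $3x$.
\item If the input is at most $2x/3$ and $l$ receives at least $11/12$, the output is at most $2x$.
\end{enumerate}
\end{lemma}

A stage thus triples the scale of a flow and preserves a shortage of one third, unless it gives up a constant amount of its own load.

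\begin{proof}[of Theorem~\ref{thm:main}]
Theorem~\ref{thm:scheme} covers the case $\mu(\mathcal C)<\infty$.
Let $\mu(\mathcal C)=\infty$.
It suffices to treat the MSF problem.
By Lemma~\ref{lem:graph}, one of the two selectors always gives a test network whose graph is in $\mathcal C$, and we use that selector.

Let $L\geq0$ be minimal with $3^{-L-3}<1/(7A^3)$, and put $x_i:=3^{i-L-3}$ for $0\leq i\leq L$.
Take the test network for $x_0$, a stage with nodes $a_i,b_i,\dots$ for every $x_i$, and a further load $l^*$.
Connect them by $(1,1/9)$-edges $za_0$, $b_0a_1,\dots,b_{L-1}a_L$ and $b_Ll^*$.
Since $L=O(1+\log A)$, the construction is polynomial.
All blocks other than the test network are 4-cycles or edges, so the graph belongs to $\mathcal C$.

The capacities of the edges at the loads sum to $W:=2+(L+1)+1/9$.
If the instance is solvable, the first parts of Lemmas~\ref{lem:test} and~\ref{lem:stage} give a solution of value $W$.

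Conversely, consider a solution of value greater than $W-1/27$.
Every load receives its maximum up to less than $1/27$.
So $t$ receives more than $3/2$, every stage load receives more than $11/12$, and stage $L$ outputs more than $2/27=2x_L$.
By Lemma~\ref{lem:stage}, if stage $i$ outputs more than $2x_i$, its input exceeds $2x_i/3$, which is $2x_{i-1}$ for $i\geq1$.
By backward induction the export exceeds $2x_0/3$, and the instance is solvable by Lemma~\ref{lem:test}.

An FPTAS run with $\varepsilon=1/(30(L+4))$ would therefore decide subset sum in polynomial time.
\qed
\end{proof}

One more structure yields a constant gap.
A \emph{fan} is a path together with a node adjacent to all nodes of the path.

\begin{definition}[fan amplifier]
Let $L\geq1$, $x:=2^{1-L}$, $\varphi_k:=2^kx$ and $D_k:=2A\cdot3^k$.
The \emph{fan amplifier} has a generator $g$, nodes $v_1,\dots,v_L$ and a load $v_{L+1}$.
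For $1\leq k\leq L$ it has a $(D_k/\varphi_{k-1},\varphi_{k-1})$-edge $gv_k$, called a \emph{spoke}, and a $(2D_k/\varphi_k,\varphi_k)$-edge $v_kv_{k+1}$.
Its input enters at $v_1$.
\end{definition}

\begin{lemma}
\label{lem:fan}
\begin{enumerate}
\item With input $x$, the fan amplifier can serve $2$, with $\Theta(g)-\Theta(v_1)=6A$.
\item With input at most $2x/3$, it serves at most $16/9$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:fan}
On every block-closed class that contains all fans, it is NP-hard to approximate the MSF problem within a factor of $0.95$, even with two generators and two loads.
\end{theorem}
\begin{proof}
Choose $L$ minimal with $x=2^{1-L}<1/(7A^3)$.
Join the test network for $x$ to the fan amplifier by a $((6A-\Delta)/x,\,x)$-edge $zv_1$.
By Lemmas~\ref{lem:test} and~\ref{lem:fan}, the optimum is $4$ if the instance is solvable.
Otherwise every solution serves less than $3/2$ at $t$ or at most $16/9$ at $v_{L+1}$, so the optimum is at most $34/9<0.95\cdot4$.

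A fan with $n+2$ spokes contracts to $T_n$.
As in the proof of Lemma~\ref{lem:graph}, the class then contains all simple subdivisions of $T_n$.
With the parallel selector, it contains the constructed graph.
\qed
\end{proof}

A \emph{2-level tree network} \cite{lgv15} has an ordered rooted spanning tree whose root, at level $0$, is the only generator and whose leaves are loads.
Every other edge joins consecutive nodes of level $1$ or of level $2$.

\begin{theorem}
\label{thm:level}
It is NP-hard to approximate the MSF problem on 2-level tree networks within a factor of $0.95$.
\end{theorem}
\begin{proof}
Take the network of Theorem~\ref{thm:fan} with the series selector, and merge $s$ and $g$ into the root.
For a solvable instance the solution of value $4$ survives, because the reactance of $zv_1$ makes $\Theta(s)=\Theta(g)$ in it.
For an unsolvable instance the bound $34/9$ still holds, because the second parts of Lemmas~\ref{lem:test} and~\ref{lem:fan} use only constraints inside the respective gadgets.

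Subdivide $pz$ by a node $p'$ and each spoke $gv_k$ by a node $v_k'$, keeping capacities and total reactances.
This does not change the optimum.
Level $1$ is $y_0,\dots,y_n=p,\,t,\,q,\,v_1',\dots,v_L'$.
Level $2$ begins with the inner nodes of the three-edge paths of the selector, in order, each as a child of its neighbour $y_i$.
It continues with $p',z,v_1,\dots,v_L$, the children of $p,q,v_1',\dots,v_L'$ respectively.
The load $v_{L+1}$ is a child of $v_L$.

To complete the tree, add \emph{dummy} edges from the root to $y_1,\dots,y_n,t$, and from each node of level $2$ other than $v_L$ to a new load.
Give them reactance $1$ and equal capacities summing to $x/1000$.
The result is a 2-level tree network.
For a solvable instance, switching off the dummy edges gives value $4$.
The appendix verifies that for an unsolvable instance the optimum stays below $3.8$.
\qed
\end{proof}

\section{Conclusion}

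For block-closed classes, and assuming $\mathrm{P}\neq\mathrm{NP}$, we have located the boundary of fully polynomial approximation for switching.
It lies well beyond cacti, at blocks that are thetas or have boundedly many independent cycles.
The only obstructions are the families $T_n$ and $R_n$.

Several questions remain.
We do not know which classes with $\mu(\mathcal C)=\infty$ that exclude a fan have a scheme running in polynomial time for each fixed $\varepsilon$.
The boundary for FACTS devices alone may lie further out than the one for switching.
The case of 1-level trees is also open.

\appendix
\section{Proofs}

\subsubsection{Proof of Lemma~\ref{lem:cells}:}
List the cell $\{0\}$.
For all linearly independent $d_1,\dots,d_h\in\mathcal D$ with $1\leq h\leq3$, and all integers $|k_i|\leq\Lambda$ and $|z_i|\leq2K/\eta$, also list
\[
\Big\{\sum_{i=1}^h t_i2^{k_i}d_i \;\Big|\; z_i\eta\leq t_i\leq(z_i+1)\eta\Big\}.
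\]
This is a polynomial number of cells.

If all $y_j$ vanish, take $\{0\}$.
Otherwise renumber so that $y_1,\dots,y_h$ is a basis of the span of the $y_j$ with the largest $h$-dimensional volume.
By Cramer's rule, every $y_j$ has coordinates in $[-1,1]$ in this basis.
Put $k_i:=\lfloor\log_2\omega_i\rfloor$.
In the basis $(2^{k_i}d_i)$, the sum $\sum_jy_j$ has coordinates in $[-2K,2K]$, so it lies in a listed cell with this basis.
Any other point of that cell differs from it by $\sum_{i\leq h}\tau_i2^{k_i}d_i$ with $|\tau_i|\leq\eta$.
Since $2^{k_i}\leq\omega_i$, this point has the required form.

\subsubsection{Decomposition into Atoms:}
The next two proofs use the following construction.
Let $B$ be a block.
The \emph{attachment} of a node $a$ of $B$ is the component of $G-E(B)$ containing $a$, together with the generation or load of $a$ itself.
Given flows and drops, let $p_a$ be the net amount that the attachment feeds into $B$.
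Multiplying all quantities of an attachment by $\lambda>0$ multiplies $p_a$ by $\lambda$.
It preserves all constraints within the attachment, except possibly capacities.

Let $P$ be a $u$--$v$ path whose inner nodes have degree $2$ in $B$.
By flow decomposition, the flow on $P$ is a positive combination of directed subpaths $Q$ that follow the direction of the flow.
We can choose them so that each inner node $a$ starts subpaths of total weight $\max(p_a,0)$ and ends subpaths of total weight $\max(-p_a,0)$.

The actual total reactance of $Q$ is a convex combination of $r^-(Q):=\sum_{e\in Q}r_e^-$ and $r^+(Q):=\sum_{e\in Q}r_e^+$.
Split the weight of $Q$ accordingly into two \emph{atoms}, one using the reactances $r_e^-$ and one using $r_e^+$, and discard atoms of weight zero.
An atom of weight $\omega$ delivers amounts $x_u,x_v\in\{0,\pm\omega\}$ to $u$ and $v$.
It contributes $\omega r^{\pm}(Q)$ to the drop along $P$ if it is \emph{forward}, that is, directed towards $v$, and the negative of this if it is \emph{backward}.
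Summing over the atoms gives the actual deliveries and, if $P$ is closed, its actual drop.

\emph{Reweighting.}
Multiply the weights of the atoms by arbitrary factors in an interval $[\lambda,\lambda']$ with $\lambda>0$.
Give each edge the sum of the flows and the sum of the drops that its atoms have on it.
Its reactance is then a weighted average of $r_e^-$ and $r_e^+$, and its direction is unchanged.
Each edge flow is multiplied by a factor in $[\lambda,\lambda']$, and so is the required injection $p_a$ at each inner node.
Scale the attachment of $a$ by that factor, using any factor in the interval if $p_a=0$.
The deliveries and the drop along $P$ are now the reweighted sums.
Every flow and every served load involved has been multiplied by a factor in $[\lambda,\lambda']$.

\emph{Neutral and driving atoms.}
Now let $P$ be a branch of a theta with hubs $u,v$.
If $P$ is open, call all its atoms \emph{neutral}.
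If $P$ is closed with drop $V_P\geq0$, the total forward drop exceeds the total backward drop by $V_P$.
Splitting atoms where necessary, greedily pair all backward atoms with forward atoms of the same absolute drop.
Regard each pair as one neutral atom, of drop zero.
Call the remaining forward atoms \emph{driving}; their drops sum to $V_P$.
The pairing does not increase the number of atoms.
We have
\begin{equation}
\label{eq:signs}
x_u\leq0\leq x_v\ \text{ for driving atoms},\qquad x_ux_v\geq0\ \text{ for neutral atoms}.
\end{equation}
The first statement holds because driving atoms are forward.
For the second, a branch with a neutral atom is open or carries flow in both directions, so no subpath $Q$ touches both hubs.
If a pair touches both hubs, then each member touches one.
Either the forward member leaves $u$ and the backward member leaves $v$, or the forward member enters $v$ and the backward member enters $u$.
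In both cases $x_u$ and $x_v$ have the same sign.

\subsubsection{Proof of Lemma~\ref{lem:theta}:}
If $U=0$, the cycle condition already holds, so let $U>0$.
Decompose all branches into neutral and driving atoms.
Let $(-S_u,S_v)$ be the total delivery of the driving atoms, so that $S_u,S_v\geq0$.
Let the vectors $y_j\in\mathbb R^2$ be the deliveries of the neutral atoms, together with the vectors $(p_u,0)$ and $(0,p_v)$ of the two hub attachments.
Conservation at the hubs gives $\sum_jy_j=(S_u,-S_v)$.

We claim that every $\xi\in\mathbb R^2$ satisfies
\[
\sum_j|\xi\cdot y_j|\;\geq\;|\xi_u|S_u+|\xi_v|S_v .
\]
If $\xi_u\xi_v\leq0$, the right side equals $|\xi\cdot\sum_jy_j|$, and the triangle inequality applies.
If $\xi_u\xi_v>0$, then \eqref{eq:signs} gives $|\xi\cdot y_j|=|\xi_u||y_{j,u}|+|\xi_v||y_{j,v}|$, and we sum over $j$.
The two sides of the claim are support functions of compact convex sets, so
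\begin{equation}
\label{eq:box}
[-S_u,S_u]\times[-S_v,S_v]\;\subseteq\;\Big\{\sum_j\gamma_jy_j \;\Big|\; |\gamma_j|\leq1\Big\}.
\end{equation}

In each closed branch $P$, multiply the driving atoms by $(1-\beta)U/V_P\in[1-\beta,1]$.
All closed branches now have the same drop.
By \eqref{eq:signs}, the total delivery changes by a vector $e$ with $|e_u|\leq\beta S_u$ and $|e_v|\leq\beta S_v$.
By \eqref{eq:box}, there are $|\gamma_j|\leq\beta$ with $\sum_j\gamma_jy_j=-e$.
Multiply the neutral atoms and the hub attachments by the factors $1+\gamma_j$.
This restores conservation at the hubs and changes the drop of no closed branch.

Finally, divide everything by $1+\beta$.
All overall factors lie in $[(1-\beta)/(1+\beta),1]\subseteq[1-2\beta,1]$.
We obtain a solution that obeys $\pi$ and has value at least $(1-2\beta)W$.

\subsubsection{Proof of Lemma~\ref{lem:prune}:}
A \emph{local solution} of a module consists of flows and drops on its edges that satisfy all constraints, except that the ports are exempt from conservation.
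Its value is the load served at its other nodes.
Let $x_v$ be its net delivery to a port $v$.
We define its \emph{boundary vector}, padded with zeros to lie in $\mathbb R^3$, and a set of \emph{modes}.
The polynomial $\Lambda=\Lambda(\ell)$ is fixed below.
\begin{itemize}
\item A pendant module has one mode, with boundary vector $(x_v)$.
\item A strand module has the modes \emph{closed} and \emph{open}, according to the state of its path.
The boundary vector is $(x_u,x_v,V)$ in the closed mode, where $V$ is the drop along the path, and $(x_u,x_v)$ in the open mode.
\item A bundle module has boundary vector $(x_u,x_v)$.
Its modes are the intervals $\{0\}$ and $\pm[(1-2\eta)U,(1+\eta)U]$, where $U$ ranges over the powers of $1+\eta$ in $[2^{-\Lambda},2^{\Lambda+1}]$.
In mode $I$, we replace the cycle condition between branches by the requirement that each closed branch of the module has its drop from $u$ to $v$ in $I$.
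\end{itemize}
For a fixed plan and mode, the local solutions form a polytope.

\emph{Directions and weights.}
Consider an optimal vertex of the linear program of any plan of the network, multiplied by $1-\eta$.
We write the boundary vector of its restriction to the module as a sum of at most $K:=2m(m+1)$ vectors $y_j=\omega_jd_j$.

For a pendant module, we use the whole local solution as one atom, with direction $\pm1$, or no atom if $x_v=0$.
For a strand, we use its atoms.
For a bundle, we use the neutral and driving atoms of its branches, naming the hubs so that the common drop $V$ of the closed branches of the theta is nonnegative.
We put $V:=0$ if no branch is closed.
The weight of a pair is the common absolute drop of its two members.

Each direction $d_j$ is determined by at most two directed subpaths and their choices of $r^-$ or $r^+$.
So all directions belong to a set $\mathcal D$ of size $O(m^4)$ that can be computed in advance and does not depend on the plan.

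The coordinates of the vertex have encoding length polynomial in $\ell$.
So do the weights of the subpaths, which arise from the flows by subtraction.
The splitting coefficients are ratios of sums of at most $m$ reactances or their differences, and the drops created by greedy pairing are differences of partial sums of atom drops.
These numbers also have polynomial length.
As $1/2\leq1-\eta\leq1$, there is a fixed polynomial $\Lambda(\ell)$ such that all weights $\omega_j$, and $V$ if it is nonzero, lie in $[2^{-\Lambda},2^{\Lambda}]$.
We list the cells of Lemma~\ref{lem:cells} for $\mathcal D$, $K$, $\Lambda$ and $\eta$.

\emph{The subfamily.}
Fix a mode, a cell $C$ and a plan $\sigma\in\mathcal F$.
For each of the at most eight vertices of $C$, compute the largest value of a local solution that obeys $\sigma$, is in this mode, and has that vertex as its boundary vector.
Use $-\infty$ if there is none.
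The minimum over the vertices is the \emph{score} of $\sigma$.
By convexity, if the score is finite, every point of $C$ is the boundary vector of such a local solution with value at least the score.
For each mode and cell we keep one plan of highest score.
The bounds on size and running time follow.

\emph{The guarantee.}
Let $\pi$ be a plan of the network whose restriction $\sigma$ to the module belongs to $\mathcal F$.
It suffices to replace $\sigma$ by a kept plan while losing at most a factor $1-8\eta$.
Let $Z$ be an optimal vertex for $\pi$, and let $W_0$ be the value of its local solution.
Decompose the boundary vector $y$ of $(1-\eta)Z$ as above, and let $C\ni y$ be the cell given by Lemma~\ref{lem:cells}.

For a strand, take the mode of $\sigma$.
For a bundle, take the mode $\{0\}$ if $V=0$.
Otherwise take $I=[(1-2\eta)U,(1+\eta)U]$ with $V\leq U<(1+\eta)V$, which contains $[(1-\eta)V,(1+\eta)V]$.

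Every point of $C$ is obtained from $(1-\eta)Z$ by reweighting the atoms with factors in $[1-\eta,1+\eta]$.
Relative to $Z$, all factors lie in $[(1-\eta)^2,1]$, so the capacities hold.
In a bundle, only driving atoms contribute to the drop of a closed branch, so this drop stays in the chosen mode.
Hence $\sigma$ has score at least $(1-\eta)^2W_0$, and so does the plan $\sigma'$ kept for this mode and cell.

Take a local solution for $\sigma'$ in this mode with boundary vector exactly $y$ and value at least $(1-\eta)^2W_0$.
Combine it with $(1-\eta)Z$ outside the module.
Conservation holds at the ports, and the total value is at least $(1-\eta)^2\opt(\pi)$.

For a pendant module, this is a solution.
For a strand it is also a solution: a cycle that uses an edge of the path uses the whole path, which is either open or has the same drop as before.
For a bundle, all closed branches of the theta have their drop in the chosen interval.
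Since $(1-3\eta)(1+\eta)\leq1-2\eta$, Lemma~\ref{lem:theta} applies with $\beta=3\eta$.
In every case the new plan has optimum at least $(1-6\eta)(1-\eta)^2\opt(\pi)\geq(1-8\eta)\opt(\pi)$.

\subsubsection{Proof of Lemma~\ref{lem:graph}:}
Let $G$ be 2-connected and not a theta, and put $k:=2n+2$.
A \emph{bond} is an edge cut both of whose sides are connected.

\textbf{Case 1: some bond has at least $k$ edges.}
Take a spanning tree of each side.
Each tree edge splits its side into two parts, and thereby splits the bond into two groups.
If both groups have at least two edges, then contracting the two parts and the other side yields a $T_n$ minor.

Otherwise, direct each tree edge towards its larger group, and let $u$ and $v$ be sinks of the two trees.
After removing $u$ or $v$ from its tree, each remaining component meets at most one bond edge.
So the bond edges extend to at least $k$ internally disjoint $u$--$v$ paths.
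Extend these to a maximal system of such paths, and let $B$ be the resulting theta.

As $G\neq B$ and $G$ is 2-connected, there is a path outside $B$ between two distinct nodes of $B$.
By maximality, one end $a$ is an inner node of a branch $P$.
If the other end $b$ lies on $P$, we may assume by symmetry that it lies on the side of $v$.
In any case, contract the part of the branch of $b$ between $b$ and $v$.
Now $a$ is joined to $v$ by two paths and to $u$ by one, and at least $k-1$ other branches join $u$ to $v$.
This gives a $T_n$ minor.

\textbf{Case 2: every bond has fewer than $k$ edges.}
Then no two disjoint connected node sets are joined by $k$ edge-disjoint paths, since some bond separates them.
In particular, all degrees are below $k$.
Suppress the nodes of degree $2$.
The resulting 2-connected multigraph has all degrees between $3$ and $k-1$ and the same cyclomatic number.
If that number is large enough, the multigraph has many nodes and hence two nodes at distance at least $(n+1)k^4$.
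They lie on a common cycle $C$, so $|C|\geq(n+1)k^4$.

A \emph{fragment} is an edge outside $C$ with both ends on $C$, or a component left after deleting the nodes of $C$, together with its edges to $C$.
Each fragment meets $C$ in at least $2$ and fewer than $k$ nodes.
Each node of $C$ lies in at least one and fewer than $k$ fragments.
We can therefore greedily choose at least $|C|/k^3$ pairwise disjoint fragments.
In each of them choose a path outside $C$ between two nodes of $C$.

Fix an edge $e_0$ of $C$.
The ends of each chosen path delimit an interval of the path $C-e_0$, and all these ends are distinct.
If $k$ intervals met pairwise, they would share an edge $e$.
The two components of $C-e_0-e$ would then be joined by $k$ disjoint paths, which is impossible.
So the intervals can be coloured with fewer than $k$ colours such that intersecting intervals differ in colour.
At least $|C|/k^4\geq n+1$ of them are therefore pairwise disjoint.
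Their paths and $C$ give an $R_n$ minor, with $e_0$ as the single edge.

For the last statement of the lemma, let $\mu(\mathcal C)=\infty$.
One of $T_n$ and $R_n$ is a minor of a member of $\mathcal C$ for infinitely many $n$, and hence for all $n$.
If a multigraph $H$ is a minor of $G\in\mathcal C$, subdivide the edges of $G$ that survive in $H$, and then perform the same deletions and contractions.
This shows that every simple subdivision of $H$ belongs to $\mathcal C$.

\subsubsection{Proof of Lemma~\ref{lem:test}:}
Consider a switching of the selector that connects $s$ to $p$, and let $\rho$ be its effective reactance.
For the parallel selector, $\rho=1/w(J)$, where $J$ indexes the closed paths.
For the series selector, $\rho=1+A+w(J)$, where $J$ contains those $i$ for which exactly one of the two routes is closed.
In both cases $\rho=\rho^*$ is attainable if and only if the instance is solvable.
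Moreover $\rho^*\leq3A$, and $\rho\neq\rho^*$ implies $|\rho-\rho^*|\geq1/A^2$.

For the first part, choose $\rho=\rho^*$.
Send $1+x/2$ from $s$ to each of $p$ and $q$, and from each of them send $1$ to $t$ and $x/2$ to $z$.
All constraints hold, with $\Theta(p)=\Theta(q)$ and the stated drop $\Delta$.

For the second part, the capacities force $F(pt),F(qt)\geq1/2$ and $F(pz),F(qz)\in(x/6,x/2]$.
These four edges are therefore on, and
\[
\delta:=\Theta(p)-\Theta(q)=F(pt)-F(qt)=F(pz)-F(qz),\qquad|\delta|<x/3.
\]
The selector carries $f:=F(pt)+F(pz)\geq1/2$, and $sq$ carries $F(qt)+F(qz)=f-2\delta>0$.
So the selector connects $s$ to $p$, and $sq$ is on.
Computing $\Theta(s)-\Theta(q)$ in two ways gives $\rho f+\delta=\rho^*(f-2\delta)$.
Hence
\[
|\rho^*-\rho|=\frac{(1+2\rho^*)|\delta|}{f}\leq\frac{2(1+6A)x}{3}<7Ax<\frac1{A^2},
\]
which implies $\rho=\rho^*$.

\subsubsection{Proof of Lemma~\ref{lem:stage}:}
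For the first part, take $F(ga)=x$, $F(ab)=2x$, $F(gh)=1+x$, $F(hb)=x$ and $F(hl)=1$.
Both routes from $g$ to $b$ have drop $9x$.

For the second part, let $X$ be the input, $Y$ the output and $M:=F(hl)$.
Conservation gives $F(ab)=F(ga)+X$, $F(gh)=M+F(hb)$ and $Y=F(ab)+F(hb)$.
As $M>x$, the edge $gh$ is on.
If $ga$ is off, then $Y\leq X+x\leq2x$.
If $ab$ or $hb$ is off, the capacity of the other one gives $Y\leq2x$.
If all four edges are on, the cycle condition reads
\[
F(ga)+4\big(F(ga)+X\big)=8x\big(M+F(hb)\big)+(1-8x)F(hb).
\]
Thus $F(hb)=5F(ga)+4X-8xM$, and
\[
Y=6F(ga)+5X-8xM\leq6x+\tfrac{10}{3}x-\tfrac{22}{3}x=2x.
\]

\subsubsection{Proof of Lemma~\ref{lem:fan}:}
Write $f_k:=F(v_kv_{k+1})$ and $\theta_k:=\Theta(g)-\Theta(v_k)$, and let $f_0$ be the input.
For the first part, saturate all edges.
Then $f_k=\varphi_k$ and $\theta_k=D_k$ satisfy all constraints, and $f_L=2$.

For the second part, we may assume that $v_Lv_{L+1}$ is on.
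Let $v_i,\dots,v_{L+1}$ be the longest closed final segment of the path.
Then $f_{i-1}\leq2x/3$, because this flow is either the input or zero.
If no spoke of the segment is on, then $f_L\leq2x/3\leq16/9$.

Otherwise let $gv_j$ be the first spoke of the segment that is on.
Its capacity gives $\theta_j\leq D_j$ and $f_j\leq\frac23x+\varphi_{j-1}\leq\frac56\varphi_j$.
Hence $\theta_{j+1}\leq D_j+\frac53D_j=\frac89D_{j+1}$.

Now let $j<k\leq L$, and suppose that $f_{k-1}\leq\frac89\varphi_{k-1}$ and $\theta_k\leq\frac89D_k$.
The spoke $gv_k$ carries at most $\frac89\varphi_{k-1}$, whether it is on or off.
So $f_k\leq\frac89\varphi_k$ and $\theta_{k+1}\leq\frac89(D_k+2D_k)=\frac89D_{k+1}$.
By induction, $f_L\leq\frac89\varphi_L=16/9$.

\subsubsection{Proof of Theorem~\ref{thm:level}:}
It remains to bound the effect of the dummy edges, whose capacities sum to $\kappa:=x/1000$.
Take a solution of value $W$, and delete the dummy edges and the new loads.
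Each dummy edge has exactly one end at an original node other than the root.
If the original loads keep their served amounts, the deletion therefore creates imbalances of total absolute value at most $\kappa$ at nodes other than the root.

Consider the components formed by the remaining edges that are on.
The components without the root were fed only through dummy edges from the root, and we set their flows and loads to zero.
Including the new loads, we lose a value of at most $\kappa$.

In the component of the root, cancel each imbalance by adding an electrical flow between its node and the root.
Such a flow is acyclic, so on no edge does it exceed the imbalance that it cancels.
Every edge flow therefore changes by at most $\kappa$.
All remaining capacities are at least $x/2$, so dividing by $1+2\kappa/x=1.002$ gives a solution of the network without dummy edges.
Its value is at least $(W-\kappa)/1.002$.
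For an unsolvable instance, it follows that $W\leq1.002\cdot34/9+0.001<3.8$.

\end{document}
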